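# Convergence and universality of the largest-residual proximal rule for inconsistent systems of minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gebrie and Wangkeeree solve systems of convex minimization problems by moving towards the farthest of several proximal points. We ask what this rule does when the functions have no common minimizer and the steps are vanishing and nonsummable. For strongly convex functions, convergence is guaranteed exactly when there are at most two functions or the space is a line. For two functions the limit minimizes the sum of the Moreau envelopes. For three functions in the plane, every run from every starting point may fail to converge. In higher dimensions three functions are universal. Every smooth flow without rest points on a closed connected $m$-manifold is realized on an embedded copy of the manifold in $\mathbb R^{2m+3}$, which attracts all runs that start nearby with small steps and errors. The three proximal mappings can be contractions with an arbitrarily small constant. The same flows are realized by split systems with two functions in the domain and one in the range.

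**Keywords:** minimization problem, proximal mapping, inconsistent system, remotest control, universality

**MSC 2020:** 65K10, 90C25, 47H09, 37C50

## 1 Introduction

Let $H$ be a real Hilbert space, let $\lambda>0$, and let $f_1,\dots,f_N,g$ be proper, lower semicontinuous convex functions on $H$. Their proximal residuals are
$$R_i=I-\operatorname{prox}_{\lambda f_i}\quad(1\le i\le N),\qquad R_0=I-\operatorname{prox}_{\lambda g}.$$
We consider the problem of finding a point of
$$\Gamma=\arg\min g\ \cap\ \bigcap_{i=1}^N\arg\min f_i. \tag{1}$$
This is the split system of minimization problems of [1], with the identity as linear operator and one function in the range. For $g=0$ it is the common minimizer problem.

Building on the step sizes of Moudafi and Thakur [2], Gebrie and Wangkeeree [1] use at each iteration only the $f_i$ with the largest residual. For problem (1) their method reads
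$$\begin{cases}
x_n=\hat x_n+\beta_n(\hat x_n-\hat x_{n-1}),\qquad i_n\in\arg\max_{1\le i\le N}\|R_ix_n\|,\\[1mm]
\mu_n=\rho_n\dfrac{\|R_0x_n\|^2+\|R_{i_n}x_n\|^2}{2\max\{\|R_0x_n\|^2,\|R_{i_n}x_n\|^2\}},\\[3mm]
\hat x_{n+1}=\alpha_nV(x_n)+(1-\alpha_n)\big(x_n-\tfrac12\mu_n(R_0x_n+R_{i_n}x_n)\big).
\end{cases}\tag{2}$$
Here $V$ is a contraction, $0<\alpha_n<1$, $0<\rho_n<2$, $0\le\beta_n\le\beta<1$ and $\|x_n-\hat x_n\|\le\varepsilon_n$. We put $\mu_n=0$ if the denominator vanishes. Their result specializes as follows.

**Theorem 1.1.** [1] *Suppose that $\Gamma\ne\emptyset$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\varepsilon_n=o(\alpha_n)$ and $\liminf\rho_n(2-\rho_n)>0$. Then $\{\hat x_n\}$ converges strongly to a point of $\Gamma$.*

We are interested in the case $\Gamma=\emptyset$. If $g=0$ and $\rho_n$ stays away from zero, strong convergence is then impossible, since it would force all residuals to vanish at the limit. The classical remedy for inconsistency is to let the relaxation parameter tend to zero; see [3] and the survey [4]. With suitable diminishing steps, cyclic and random incremental methods minimize a sum of convex functions [5].

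For projections the largest-residual rule is equally well behaved. If $f_i$ is the indicator function of $C_i$, the selected residual is a subgradient of the convex function $\frac12\max_i d(\cdot,C_i)^2$. For singletons one obtains the iteration of Bădoiu and Clarkson [6], which converges to the centre of the smallest enclosing ball. As pointed out in [1], however, $R_i$ is not in general the gradient of $\frac12\|R_i\cdot\|^2$. This distinction does not affect the statement of Theorem 1.1. It suggests the following question.

*What does the largest-residual rule compute when the problem has no solution?*

We answer it for strongly convex functions and vanishing, nonsummable steps.

1. For $g=0$, convergence holds for all such data if and only if $N\le2$ or $\dim H=1$. In every other case there are data for which no run converges (Theorems 3.2 and 3.3).
2. For $g=0$ and $N=3$, every smooth flow without rest points on a closed connected manifold can be realized on a locally attracting submanifold, in a dimension depending on that of the manifold. This can be done with proximal mappings whose Lipschitz constants are arbitrarily small, although constant proximal mappings always give convergence (Theorem 3.5).
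3. If a function $g$ is allowed, $N=2$ suffices to realize these flows (Theorem 3.5).

The closest negative results known to us concern cyclic projections. Baillon, Combettes and Cominetti [7] showed that the cycles for three sets have no variational characterization. Cominetti, Roshchina and Williamson [8] showed that under-relaxed cycles need not converge as the relaxation vanishes. There the limiting dynamics for small steps is still a convex gradient flow, whereas here it is essentially arbitrary. Other failures of convergence in smooth convex optimization appear in [9], and recent work on remotest operator controls in [10]. Universality in the sense of embedding flows was studied by Tao [11] for potential wells, where some flows without rest points cannot be embedded. We know of no earlier study of the present question.

Our construction borrows four ideas: sliding modes [12], embedding by derivatives of one observable [13], realization of vector fields through one scalar feedback [14], and shadowing of asymptotic pseudotrajectories [15]. The new step is to make a comparison of the gradient norms of convex functions implement an arbitrary feedback.

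Section 2 contains the preliminary lemmas, Section 3 the main results, and Section 4 two examples. Section 5 concludes.

## 2 Preliminary

We use the following standard facts [16]. The scaled Moreau envelope
$$F_i(x)=\min_v\{\lambda f_i(v)+\tfrac12\|x-v\|^2\}$$
is convex, and $\nabla F_i=R_i$ is nonexpansive. If $f_i$ is strongly convex, then $\operatorname{prox}_{\lambda f_i}$ is a contraction, so $R_i$ is strongly monotone and $F_i$ is strongly convex. "Smooth" means $C^\infty$, and a closed manifold is compact and has no boundary.

**Lemma 2.1.** *Let $F:H\to\mathbb R$ be smooth with $\alpha I\preceq\nabla^2F\preceq\alpha' I$, where $0<\alpha\le\alpha'<1$. Then $\nabla F=I-\operatorname{prox}_{\lambda f}$ for a smooth strongly convex function $f$, and $\operatorname{prox}_{\lambda f}$ is $(1-\alpha)$-Lipschitz.*

*Proof.* The function $\psi=\frac12\|\cdot\|^2-F$ satisfies $(1-\alpha')I\preceq\nabla^2\psi\preceq(1-\alpha)I$. Hence $\nabla\psi$ is a diffeomorphism whose inverse is the gradient of the conjugate $\psi^*$. Put $\lambda f=\psi^*-\frac12\|\cdot\|^2$. Its Hessian is at least $\frac{\alpha}{1-\alpha}I$, and $(I+\lambda\nabla f)^{-1}=\nabla\psi=I-\nabla F$. □

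Consequently, let $G_i$ be finitely many smooth functions whose Hessians lie between two positive multiples of $I$. For small $\kappa>0$, the maps $\kappa\nabla G_i$ are residuals of smooth strongly convex functions. The common factor $\kappa$ does not affect which residual is largest.

The next lemma is a version of Takens' theorem [13] for a fixed vector field. We regard vector fields as differential operators.

**Lemma 2.2.** *Let $X$ be a smooth vector field without zeros on a closed $m$-manifold $\mathcal M$, and let $D=2m+1$. There is a smooth function $\psi$ such that $\Psi=(\psi,X\psi,\dots,X^{D-1}\psi)$ embeds $\mathcal M$ in $\mathbb R^D$.*

*Proof.* Embed $\mathcal M$ in a Euclidean space, and let $E$ consist of the restrictions of polynomials of degree at most $2D+1$. By Hermite interpolation, $E$ realizes arbitrary jets of order $D$ at any two distinct points. Near each point there are coordinates in which $X=\partial_1$.

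Thus, for $p\ne q$, the linear map $\psi\mapsto\Psi(p)-\Psi(q)$ sends $E$ onto $\mathbb R^D$. For a unit tangent vector $v$ at $p$, so does
$$\psi\mapsto d\Psi_p(v)=(\partial_v\partial_1^j\psi(p))_{0\le j<D},$$
because these operators are nonzero and homogeneous of different orders. The sets $\{(\psi,p,q):p\ne q,\ \Psi(p)=\Psi(q)\}$ and $\{(\psi,v):d\Psi(v)=0\}$ are therefore manifolds of dimensions $\dim E-1$ and $\dim E-2$. Their projections to $E$ have measure zero. Any $\psi$ outside both projections gives an injective immersion, hence an embedding. □

**Lemma 2.3.** [17] *Suppose that $c_n\ge0$, $0<h_n<1$, $\sum h_n=\infty$ and $c_{n+1}\le(1-h_n)c_n+o(h_n)$. Then $c_n\to0$.*

## 3 Main result

For $x\in H$, let $\mathcal I(x)=\arg\max_{1\le i\le N}\|R_ix\|$ be the set of *active* indices.

**Assumption 1.** The real sequences $\{s_n\}$ and $\{\eta_n\}$ satisfy:

(C1) $s_n>0$, $s_n\to0$ and $\sum s_n=\infty$;

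(C2) $\eta_n\ge0$ and $\eta_n\to0$.

**Algorithm 1.** Choose $x_1\in H$ and sequences satisfying Assumption 1.

**Step 1.** Choose any $i_n\in\mathcal I(x_n)$ and any error $e_n$ with $\|e_n\|\le\eta_n(1+\|x_n\|)$.

**Step 2.** Put $x_{n+1}=x_n-s_n(R_0x_n+R_{i_n}x_n+e_n)$ and return to Step 1.

Any sequence so obtained is called a *run*.

**Remark 1.** Algorithm 1 covers (2), including its inertial and viscosity terms, when
$$\Gamma=\emptyset,\qquad \rho_n\to0,\qquad\sum\rho_n=\infty,\qquad\alpha_n+\varepsilon_{n+1}=o(\rho_n).$$
Indeed, $\rho_n/2\le\mu_n\le\rho_n$, and Step 2 holds with
$$s_n=\tfrac12(1-\alpha_n)\mu_n,\qquad s_ne_n=\alpha_n(x_n-V(x_n))-(x_{n+1}-\hat x_{n+1}).$$
We may take $\eta_n=C_V(\alpha_n+\varepsilon_{n+1})/((1-\alpha_n)\rho_n)$, where $C_V$ depends only on $V$. Also $x_n-\hat x_n\to0$, so the two sequences have the same cluster points.

When $g=0$, call $x$ *stationary* if $0\in\operatorname{conv}\{R_ix:i\in\mathcal I(x)\}$. Equivalently, $x$ is the centre of the smallest ball containing its own proximal points $\operatorname{prox}_{\lambda f_i}x$.

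**Lemma 3.1.**

(a) *If all $f_i$ are strongly convex, every run is bounded.*

(b) *Let a run be bounded, let $W$ have a gradient that is Lipschitz on bounded sets, and let $\ell\in\mathbb R$, $\delta>0$. Suppose that $\langle\nabla W(x_n),R_0x_n+R_{i_n}x_n\rangle\ge\delta$ whenever $W(x_n)\ge\ell$. Then $\limsup W(x_n)\le\ell$.*

(c) *Let $g=0$, let a run converge strongly to $\bar x$, and let $\mathcal J$ be the set of indices chosen infinitely often. Then $\mathcal J\subset\mathcal I(\bar x)$ and $0\in\operatorname{conv}\{R_i\bar x:i\in\mathcal J\}$. In particular, $\bar x$ is stationary.*

*Proof.* (a) There are $c,C>0$ with
$$\langle R_0x+R_ix,x\rangle\ge c\|x\|^2-C\|x\|,\qquad\|R_0x+R_ix\|\le C(1+\|x\|).$$
Expanding $\|x_{n+1}\|^2$, we find a radius $C'$ such that, for large $n$, $\|x_{n+1}\|\le\|x_n\|$ if $\|x_n\|\ge C'$, and $\|x_{n+1}\|\le C'+1$ otherwise.

(b) We have
$$W(x_{n+1})=W(x_n)-s_n\langle\nabla W(x_n),R_0x_n+R_{i_n}x_n\rangle+o(s_n).$$
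For large $n$, the value of $W$ therefore drops by at least $\delta s_n/2$ whenever it is at least $\ell$. Since $\sum s_n=\infty$, it falls below $\ell$ infinitely often. Its increments tend to zero, which gives the assertion.

(c) The inclusion follows by continuity. Moreover,
$$\frac{x_1-x_{n+1}}{s_1+\dots+s_n}=\frac{\sum_{k\le n}s_k(R_{i_k}x_k+e_k)}{s_1+\dots+s_n}.$$
The left side tends to zero, and the distance of the right side from $\operatorname{conv}\{R_i\bar x:i\in\mathcal J\}$ tends to zero. □

We begin with the cases of convergence.

**Theorem 3.2.** *Let $g=0$.*

(a) *If $N=2$, every bounded run satisfies $(F_1+F_2)(x_n)\to\inf(F_1+F_2)$. If $f_1$ and $f_2$ are strongly convex, every run converges strongly to the minimizer of $F_1+F_2$.*

(b) *If $H=\mathbb R$ and all $f_i$ are strongly convex, every run converges to the unique stationary point.*

*Proof.* (a) Put $F=F_1+F_2$. If $i$ is active at $x$ and $j$ is the other index, then
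$$\langle\nabla F(x),R_ix\rangle=\tfrac12\|\nabla F(x)\|^2+\tfrac12\big(\|R_ix\|^2-\|R_jx\|^2\big)\ge\tfrac12\|\nabla F(x)\|^2.$$
Fix $p\in H$. By convexity and boundedness, $F(x_n)-F(p)\le C\|\nabla F(x_n)\|$. Lemma 3.1(b) therefore applies with $W=F$ and any $\ell>F(p)$. This proves the first assertion. The second follows from Lemma 3.1(a) and the strong convexity of $F$.

(b) The function $\psi=\max_iR_i+\min_iR_i$ is continuous and strongly increasing. Its unique zero $\bar x$ is the unique stationary point. For $x>\bar x$ an active residual equals $\max_iR_ix\ge\psi(x)/2$. For $x<\bar x$ it equals $\min_iR_ix\le\psi(x)/2$. Hence $(x-\bar x)R_ix\ge c(x-\bar x)^2$ for active $i$ and some $c>0$. Apply Lemma 3.1(a) and (b) with $W=\frac12(\cdot-\bar x)^2$ and any $\ell>0$. □

**Remark 2.** Suppose that $g=0$ and the proximal mappings are constant, with values $p_1,\dots,p_N$. Let $\bar x$ be the centre of the smallest ball containing them. For active $i$ we have $\|x-p_i\|\ge\|\bar x-p_i\|$, so $\langle x-\bar x,R_ix\rangle\ge\frac12\|x-\bar x\|^2$. By Lemma 3.1, every run converges to $\bar x$, as in [6].

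In the next theorem there is a single stationary point, and the selection rule prevents convergence to it.

**Theorem 3.3.** *Let $g=0$, $N\ge3$ and $\dim H\ge2$. There are smooth strongly convex functions $f_1,\dots,f_N$ for which no run converges, even weakly.*

*Proof.* Repeating a function changes nothing, so let $N=3$. First take $H=\mathbb R^2$, and put
$$v_1=(-3,4),\quad v_2=(-3,-4),\quad v_3=(5,0),$$
$$v_1'=(2,2),\quad v_2'=(21,-16),\quad v_3'=(1,4).$$
Then $\|v_i\|=5$, $5v_1+5v_2+6v_3=0$ and $\langle v_i',v_i\rangle>0$. The matrices
$$B_i=\frac{v_i'v_i'^{\,T}}{\langle v_i',v_i\rangle}+I-\frac{v_iv_i^T}{25}$$
are positive definite and satisfy $B_iv_i=v_i'$. For $0\le\chi\le1$, put $v_i^\chi=(1-\chi)v_i+\chi v_i'$. Direct calculation gives
$$\det(v_1^\chi-v_3^\chi,\ v_2^\chi-v_3^\chi)=64(1-\chi)^2+60\chi(1-\chi)+20\chi^2>0, \tag{3}$$
$$\langle v_1'-v_3',v_3\rangle=5,\qquad\langle v_2'-v_3',v_3\rangle=100. \tag{4}$$

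Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $\tau>0$, define $\chi(x)=\chi_0(\tau\log(\|x\|/\tau))$, with $\chi(0)=1$. This function is smooth, vanishes for $\|x\|\ge\tau$, and satisfies $\|x\|\|\nabla\chi\|+\|x\|^2\|\nabla^2\chi\|=O(\tau)$. Set
$$B_i(x)=(1-\chi(x))I+\chi(x)B_i,\qquad G_i(x)=\langle v_i,x\rangle+\tfrac12\langle B_i(x)x,x\rangle.$$
Uniformly in $x$,
$$\nabla G_i(x)=v_i+B_i(x)x+O(\tau\|x\|),\qquad\nabla^2G_i(x)=B_i(x)+O(\tau).$$
For small $\tau$, Lemma 2.1 provides functions $f_i$ with $R_i=\kappa\nabla G_i$.

**Claim 1:** *No point $x\ne0$ is stationary.*

If $\|x\|\ge\tau$, then $\nabla G_i(x)=v_i+x$. An active index maximizes $\langle v_i,x\rangle$, and this maximum is nonnegative. Thus $\langle\nabla G_i(x),x\rangle\ge\|x\|^2>0$ for all active $i$, and $x$ is not stationary.

If $0<\|x\|<\tau$, then $\nabla G_i(x)=v_i+O(\tau)$. No segment between two of these vectors contains $0$, so stationarity requires all three indices to be active. But
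$$\|\nabla G_j(x)\|^2-\|\nabla G_3(x)\|^2=2\langle v_j^{\chi(x)}-v_3^{\chi(x)},x\rangle+O(\tau\|x\|),\qquad j=1,2.$$
By (3), these two differences cannot both vanish when $\tau$ is small. We fix such a $\tau$.

**Claim 2:** *No run converges to $0$.*

Suppose that $x_n\to0$. By Lemma 3.1(c), all three indices are chosen infinitely often. For $j=1,2$, put $\Theta_j=\|\nabla G_3\|^2-\|\nabla G_j\|^2$, so that $\nabla\Theta_j(0)=2(v_3'-v_j')$. If $n$ is large and $i_n=3$, then $x_{n+1}-x_n=-\kappa s_n(v_3+o(1))$. The mean value theorem and (4) give
$$\Theta_j(x_{n+1})=\Theta_j(x_n)+2\kappa s_n\big(\langle v_j'-v_3',v_3\rangle+o(1)\big)>0.$$
Hence $i_{n+1}=3$. The index $3$ is then chosen forever, a contradiction.

The two claims and Lemma 3.1(c) settle the planar case. For $H=\mathbb R^2\oplus H'$, add $\frac12\|x'\|^2$ to each $G_i$, where $x'\in H'$. This does not change the active indices. Runs are bounded, so the planar component of any run is a planar run and does not converge. □

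**Corollary 1.** *Let $g=0$ and $H\neq\{0\}$. All runs converge for every family of $N$ strongly convex functions if and only if $N\le2$ or $\dim H=1$.*

*Proof.* Combine Theorems 3.2 and 3.3, taking $f_1=f_2$ to cover $N=1$. □

We now turn to universality, which we prove in two settings:

**(A)** $N=3$, $g=0$, and $k=2$;

**(B)** $N=2$, $g$ is smooth and strongly convex, and $k=1$.

Let $P$ be a symmetric positive definite $D\times D$ matrix, let $b\in\mathbb R^D$, and let $u:\mathbb R^D\to\mathbb R$ be smooth with compact support. Consider the vector field
$$Y(y)=-Py+u(y)b. \tag{5}$$
Write points of $H=\mathbb R^{D+k}$ as $x=(y,z,t)$ in (A) and $x=(y,z)$ in (B). In (B), all terms involving $t$ are to be omitted. Define
$$\zeta=z-\langle b,y\rangle,\qquad w=\zeta-u(y),\qquad\varrho(x)=\sqrt{w^2+t^2}.$$
The set $\{\varrho=0\}$ is a graph over $\mathbb R^D$. The following lemma makes the iterates slide along this graph with velocity $Y$.

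**Lemma 3.4.** *Let $K\subset H$ be bounded. In each of (A) and (B), there are smooth strongly convex $f_i$ (and $g$ in (B)) with $\Gamma=\emptyset$, a number $\kappa\in(0,1)$, and a compact set $\mathcal B\supset K$ with the following properties.*

(a) *For $x\in\mathcal B$ and $i\in\mathcal I(x)$, the vector $\xi=\kappa^{-1}(R_0x+R_ix)$ and its $y$-component $\xi_y$ satisfy*
$$\langle\nabla(\tfrac12\varrho^2)(x),\xi\rangle\ge3\varrho(x),\qquad\|\xi_y+Y(y)\|\le(1+\|b\|)\varrho(x). \tag{6}$$

(b) *Every run, from every starting point, satisfies $\varrho(x_n)\to0$ and*
$$y_{n+1}=y_n+\kappa s_n\big(Y(y_n)+o(1)\big).$$

(c) *In (A), if $0<\epsilon<1$ and $\|P-I\|+\|b\|+\|b\|^2\le\epsilon/4$, the proximal mappings can be taken $\epsilon$-Lipschitz.*

*Proof.* Introduce the positive definite quadratic form
$$Q(x)=\tfrac12\langle Py,y\rangle+\tfrac12\zeta^2+\tfrac12t^2,\qquad\nabla Q=(Py-\zeta b,\ \zeta,\ t).$$
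Let $a\ge1$ be a large parameter, and put $a_1=a$, $a_2=-a$, $a_3=0$. In this proof, constants $C$ do not depend on $a$.

**Claim 1:** *The data can be chosen so that, for all $x$ and all active $i$,*
$$\xi=\nabla Q+(0,a_i,c_i)+\xi',\qquad\|\xi'\|\le1,\quad\|\xi'_y\|\le|t|,\qquad a_iw+c_it\ge\tfrac a4\varrho. \tag{7}$$
*Here the $c_i$ are constants, present only in (A).*

**Case (A).** Put $c_1=c_2=a^2$ and $c_3=-\sqrt{a^4+a^2}$. Define
$$r_i(y)=\sqrt{a^4-2a_iu(y)}-a^2,\qquad G_i(x)=Q(x)+a_iz+c_it+r_i(y)\sin t.$$
The functions $r_i$ vanish outside the support of $u$, and their $C^2$ norms are at most $C/a$. Since $r_3=0$, for all three indices we have
$$a_i^2+c_i^2=a^4+a^2,\qquad2c_ir_i+r_i^2=-2a_iu. \tag{8}$$
Also $\nabla^2G_i=\nabla^2Q+O(1/a)$. Lemma 2.1 therefore gives functions with $R_i=\kappa\nabla G_i$. The first three assertions of (7) hold with $\xi'=\nabla(r_i\sin t)$ when $a$ is large.

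Expanding the square of
$$\nabla G_i=(Py-\zeta b+\sin t\,\nabla r_i,\ \ \zeta+a_i,\ \ t+c_i+r_i\cos t)$$
and using (8), we obtain
$$\|\nabla G_i\|^2=\|\nabla Q\|^2+a^4+a^2+2(a_iw+c_it)+E_i, \tag{9}$$
where
$$E_i=2c_ir_i(\cos t-1)+2tr_i\cos t+2\sin t\,\langle Py-\zeta b,\nabla r_i\rangle+(\|\nabla r_i\|^2-r_i^2)\sin^2t.$$
On the support of $u$ we have $\|Py-\zeta b\|\le C(1+|w|)$. With $\Lambda=a|w|+a^2|t|$, it follows that
$$|E_i|\le C(a|t|+|w|/a)\le C\Lambda/a$$
everywhere.

Next, $\max_i(a_iw+c_it)\ge\Lambda/3$. For $t\ge0$ the maximum equals $\Lambda$. For $t<0$ it is at least
$$\tfrac13(a|w|-a^2|t|)+\tfrac23a^2|t|=\Lambda/3.$$
By (9), every active index therefore satisfies
$$a_iw+c_it\ge\Lambda/3-C\Lambda/a\ge\Lambda/4\ge a\varrho/4$$
for large $a$.

**Case (B).** Choose a bounded smooth $\vartheta:\mathbb R\to\mathbb R$ such that
$$0\le\vartheta'\le1,\qquad\vartheta'=1\text{ on }[-\|u\|_\infty,\|u\|_\infty],\qquad\|\vartheta''\|_\infty\|u\|_\infty\le\tfrac12.$$
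Put
$$S=\tfrac12\zeta^2-\vartheta(\zeta)u(y)+\tfrac L2\|y\|^2.$$
In the linear coordinates $(y,\zeta)$ we have $\partial_\zeta^2S\ge\frac12$, and all second derivatives of $\vartheta(\zeta)u(y)$ are bounded. For large $L$, the Hessian of $S$ is thus bounded and uniformly positive definite.

The derivative $\partial_zS=\zeta-\vartheta'(\zeta)u$ has the sign of $w$. Indeed, it equals $w$ if $|\zeta|\le\|u\|_\infty$, and otherwise both have the sign of $\zeta$. For small $\tau>0$, apply Lemma 2.1 to
$$G_0=Q-\tau S,\qquad G_i=\tau S+a_iz\quad(i=1,2),$$
obtaining $R_i=\kappa\nabla G_i$ for $i=0,1,2$. Since $\|\nabla G_1\|^2-\|\nabla G_2\|^2=4a\tau\,\partial_zS$, an active index satisfies $a_iw=a|w|$. Finally, $\xi=\nabla Q+(0,a_i)$. This proves Claim 1.

In both cases $\partial_z(G_1-G_2)=2a\ne0$, so $\Gamma=\emptyset$.

**Claim 2:** *Assertions (a)–(c) hold for large $a$.*

By (7) and $\zeta=w+u$,
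$$\langle\nabla Q,\xi\rangle\ge\|\nabla Q\|^2-a\|u\|_\infty-\|\nabla Q\|.$$
The right side is at least $1$ when $Q\ge C_0a$, for a suitable $C_0$ independent of $a$. By Lemma 3.1, every run eventually stays in $\mathcal B=\{Q\le(C_0+1)a\}$. This set contains $K$ for large $a$, and $\|\nabla Q\|\le C\sqrt a$ on it.

Now $\nabla(\frac12\varrho^2)=(-w(b+\nabla u),w,t)$ has norm at most $C\varrho$. On $\mathcal B$, (7) gives
$$\langle\nabla(\tfrac12\varrho^2),\xi\rangle\ge(a/4-C\sqrt a)\varrho\ge3\varrho$$
for large $a$. Also $\xi_y=Py-\zeta b+\xi_y'=-Y(y)-wb+\xi'_y$. This proves (a).

Apply Lemma 3.1(b) to a tail of the run, with $W=\frac12\varrho^2$ and any $\ell>0$. We obtain $\varrho(x_n)\to0$, and (b) follows from (6).

Under the hypothesis of (c), $\|\nabla^2Q-I\|\le\epsilon/4$, so $\|\nabla^2G_i-I\|\le\epsilon/3$ for large $a$. Take $\kappa=1-\epsilon/2$. Then $(1-\epsilon)I\preceq\kappa\nabla^2G_i\preceq(1-\epsilon/6)I$, and Lemma 2.1 gives (c). □

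We can now prove the universality theorem.

**Theorem 3.5.** *Let $\varphi$ be the flow of a smooth vector field $X$ without zeros on a closed connected Riemannian $m$-manifold $\mathcal M$, and let $0<\epsilon<1$. In each of (A) and (B), there are smooth strongly convex $f_i$ (and $g$ in (B)) on $H=\mathbb R^{2m+1+k}$ with $\Gamma=\emptyset$, a smooth embedding $J:\mathcal M\to H$, and constants $\nu,\delta,c,C>0$ with the following properties. Put $T_n=\nu\sum_{j<n}s_j$.*

(a) *Suppose that a run starts within distance $\delta$ of $J(\mathcal M)$ and that $s_n,\eta_n\le\delta$ for all $n$. Then there are $p_n\in\mathcal M$ with $x_n-J(p_n)\to0$ such that, for every $L>0$,*
$$\sup_{j:\,|T_j-T_n|\le L}\operatorname{dist}\big(p_j,\varphi_{T_j-T_n}(p_n)\big)\to0\qquad(n\to\infty). \tag{10}$$
*The cluster set of the run is $J(\Omega)$ for a nonempty compact $\varphi$-invariant set $\Omega$. In particular, the run does not converge.*

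(b) *Suppose that $x_1\in J(\mathcal M)$, $e_n=0$ and $s_n=\sigma/n$, with $0<\sigma\le\delta$. Then there is $p\in\mathcal M$ such that*
$$\|x_n-J(\varphi_{T_n}(p))\|\le C\sigma n^{-c\sigma}\qquad\text{for all }n\ge1.$$

*In setting (A), the three proximal mappings are $\epsilon$-Lipschitz.*

*Proof.* Multiplying $X$ by a small positive constant only changes $\nu$. By Gronwall's inequality, we may therefore assume that
$$\operatorname{dist}(\varphi_Tp,\varphi_Tq)\le e^{|T|/4}\operatorname{dist}(p,q)\qquad(T\in\mathbb R). \tag{11}$$

**Claim 1:** *The field $X$ is the restriction of a field of the form (5).*

Take $D=2m+1$ and $\psi$ from Lemma 2.2. For $\gamma>0$, put
$$\pi_j=1+j\gamma,\qquad P=\operatorname{diag}(\pi_1,\dots,\pi_D),\qquad b=\gamma(1,\dots,1).$$
Choose $\gamma$ so small that the hypothesis of Lemma 3.4(c) holds. Define
$$\iota_j=\prod_{l\ne j}(X+\pi_l)\,\psi,\qquad u_0=\gamma^{-1}\prod_{l=1}^D(X+\pi_l)\,\psi.$$
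The polynomials $\prod_{l\ne j}(s+\pi_l)$ form a basis of the polynomials of degree less than $D$. Hence $\iota=(\iota_1,\dots,\iota_D)$ is $\Psi$ followed by a linear isomorphism, and it is an embedding. Moreover, $X\iota=-P\iota+u_0b$.

Identify $\mathcal M$ with $\iota(\mathcal M)$, and let $d(y)$ be the Euclidean distance from $y$ to $\mathcal M$. Choose $r>0$ such that the nearest-point map $\Pi$ is smooth on $\{d<3r\}$. Take a smooth compactly supported $u$ that equals $u_0\circ\Pi$ on $\{d\le2r\}$. Then
$$Y(y)=X(\Pi y)-P(y-\Pi y)\qquad\text{if }d(y)\le2r. \tag{12}$$
This proves the claim.

Apply Lemma 3.4 with $K=\{x:d(y)\le r,\ \varrho(x)\le r\}$. Let $J(p)$ be the point of $\{\varrho=0\}$ whose $y$-component is $p$, and let $\nu=\kappa$. For $x_n\in K$, write
$$h_n=\kappa s_n,\qquad\varrho_n=\varrho(x_n),\qquad d_n=d(y_n),\qquad p_n=\Pi y_n.$$
From now on, constants may depend on the constructed data but not on the run. Note that
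$$\|x_n-J(p_n)\|\le C(d_n+\varrho_n). \tag{13}$$

**Claim 2:** *If $\delta$ is small, $x_n\in K$ and $s_n,\eta_n\le\delta$, then*
$$\varrho_{n+1}\le\max\{\varrho_n-h_n,\ C_1h_n\}, \tag{14}$$
$$d_{n+1}\le(1-h_n)d_n+C_2h_n(\varrho_n+h_n+\eta_n), \tag{15}$$
$$\Delta_n:=\operatorname{dist}(p_{n+1},\varphi_{h_n}p_n)\le Ch_n(d_n+\varrho_n+h_n+\eta_n). \tag{16}$$

Taylor's formula and (6) give
$$\varrho_{n+1}^2\le\varrho_n^2-2h_n(3-C\eta_n)\varrho_n+C'h_n^2\le\varrho_n^2-4h_n\varrho_n+C'h_n^2,$$
where we may assume $C'\ge2$. If $\varrho_n\ge C'h_n/2$, the right side is at most $(\varrho_n-h_n)^2$. Otherwise it is $O(h_n^2)$. This proves (14).

By (6),
$$y_{n+1}=y_n+h_nY(y_n)+O(h_n(\varrho_n+\eta_n)). \tag{17}$$
Using (12) and $p_n+h_nX(p_n)=\varphi_{h_n}p_n+O(h_n^2)$, we get
$$y_{n+1}=\varphi_{h_n}p_n+(I-h_nP)(y_n-p_n)+O(h_n(\varrho_n+h_n+\eta_n)).$$
For small $\delta$ we have $\|I-h_nP\|\le1-h_n$, and (15) follows.

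The smooth map $y\mapsto\Pi'(y)Y(y)$ agrees with $X$ on $\mathcal M$. Hence $\Pi'(y_n)Y(y_n)=X(p_n)+O(d_n)$. Applying $\Pi$ to (17) gives (16), since the Riemannian and Euclidean distances on $\mathcal M$ are equivalent.

**Claim 3:** *Assertion (a) holds.*

Choose $0<r'\le r$ with $C_2r'\le r/2$. Decrease $\delta$ so that $\delta\le1$, $C_1\delta\le\min\{r',1\}$ and $2C_2\delta\le r/2$. We also require the closed $\delta$-neighbourhood of $J(\mathcal M)$ to lie in $U=\{d\le r,\ \varrho\le r'\}$. By (14) and (15), the run stays in $U$.

Lemma 3.4(b) gives $\varrho_n\to0$. Then (15) and Lemma 2.3 give $d_n\to0$. Thus $x_n-J(p_n)\to0$ by (13), and $\Delta_n=o(h_n)$ by (16).

For $n\le n'$ and $T\in\mathbb R$, the triangle inequality and (11) yield
$$\operatorname{dist}(\varphi_{T-T_n}p_n,\ \varphi_{T-T_{n'}}p_{n'})\le\sum_{j=n}^{n'-1}e^{|T-T_{j+1}|/4}\Delta_j. \tag{18}$$
Taking $T$ to be either $T_n$ or $T_{n'}$ proves (10).

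Let $\Omega$ be the cluster set of $\{p_n\}$, which is nonempty and compact. Suppose that $p_{n_l}\to p$, and let $T\in\mathbb R$. Since $h_n\to0$ and $T_n\to\infty$, there are indices $j_l\to\infty$ with $T_{j_l}-T_{n_l}\to T$. By (10), $p_{j_l}\to\varphi_Tp$. So $\Omega$ is invariant. It is not a singleton, because $X$ has no zeros.

**Claim 4:** *Assertion (b) holds.*

Here we may take $\eta_n=0$, and we have $\varrho_1=d_1=0$ and $h_n=h/n$ with $h=\kappa\sigma\le1$. Put
$$\mathcal E_n=h\prod_{j<n}(1-h_j/2).$$
Since $1-h_j/2\ge j/(j+1)$, we have $h_n\le\mathcal E_n\le h$. Also $\mathcal E_j\le\mathcal E_ne^{-(T_j-T_n)/2}$ for $j\ge n$.

Because $C_1\mathcal E_n\le1$, we have
$$2C_1\mathcal E_n-h_n\le2C_1\mathcal E_{n+1},\qquad C_1h_n\le2C_1\mathcal E_{n+1}.$$
Induction in (14) therefore gives $\varrho_n\le2C_1\mathcal E_n$. Induction in (15) then gives $d_n\le2C_2(2C_1+1)\mathcal E_n$. By (16), $\Delta_n\le Ch_n\mathcal E_n$, and so
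$$\sum_{j\ge n}e^{(T_{j+1}-T_n)/4}\Delta_j\le C\mathcal E_n\sum_{j\ge n}h_je^{-(T_{j+1}-T_n)/4}\le4C\mathcal E_n. \tag{19}$$

By (19) with $n=1$ and (18) with $T=0$, the sequence $\{\varphi_{-T_n}p_n\}$ is Cauchy. Let $p$ be its limit. Taking $T=T_n$ and $n'\to\infty$ in (18), we obtain $\operatorname{dist}(p_n,\varphi_{T_n}p)\le C\mathcal E_n$. Finally, $\mathcal E_n\le he^{-T_n/2}\le hn^{-h/2}$. Together with (13), this proves (b) with $c=\kappa/2$. □

**Remark 3.** The assumption that $X$ has no zeros cannot be dropped in setting (A). A stationary point is the unique zero of a convex combination of $R_1,R_2,R_3$. By strong monotonicity, this zero is a Lipschitz function of the weights. The stationary points thus lie in a compact set of Hausdorff dimension at most $2$. If (b) held for $X=0$ on the $3$-sphere, letting $\sigma\to0$ would show that the limits of runs are dense in $J(\mathcal M)$. This contradicts Lemma 3.1(c).

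On the other hand, any smooth vector field on $\mathcal M$ is the first component of the field $(X,\partial_\theta)$ on $\mathcal M\times S^1$, which has no zeros. So every smooth flow on $\mathcal M$ is a factor of one covered by Theorem 3.5.

## 4 Examples

**Example 1 (Second-order equations).** Take $D=2$, $P=\operatorname{diag}(1,2)$ and $b=(1,1)$. Along solutions of $\dot y=Y(y)$, the quantity $q=y_1-y_2$ satisfies
$$\dot q=2y_2-y_1,\qquad\ddot q=y_1-4y_2+u(y).$$
Given a smooth function $\Phi$, choose
$$u(y)=4y_2-y_1+\Phi(y_1-y_2,\ 2y_2-y_1)$$
on a prescribed ball, and cut it off outside. On that ball the system is $\ddot q=\Phi(q,\dot q)$. By Lemma 3.4(b), the $y$-component of every run is an Euler scheme with vanishing errors for the cut-off system. For instance, $\Phi=(1-q^2)\dot q-q$ realizes the van der Pol oscillator on any given ball. This takes three functions on $\mathbb R^4$, or a split system on $\mathbb R^3$.

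**Example 2 (A torus of cluster points for method (2)).** Let $X$ be a constant vector field on the torus $\mathbb T^m$ with rationally independent components. Its only nonempty closed invariant set is $\mathbb T^m$. Take the three functions of Theorem 3.5(A), any contraction $V$, and
$$\rho_n=\sigma n^{-1/2},\qquad\alpha_n=\sigma^2/n,\qquad\varepsilon_n=\sigma^2/n^2,\qquad 0<\sigma<1.$$
These parameters satisfy the conditions of Theorem 1.1 on $\alpha_n$ and $\varepsilon_n$. By Remark 1, method (2) generates a run with $s_n\le\sigma/2$ and $\eta_n=O(\sigma n^{-1/2})$.

Suppose that $\sigma$ is small and that $\hat x_0=\hat x_1$ is close to $J(\mathbb T^m)$. Then the cluster set of $\{\hat x_n\}$ is the whole torus $J(\mathbb T^m)$. This holds for every tie-breaking rule and every admissible choice of the inertial parameters.

## 5 Conclusions

For strongly convex functions and vanishing, nonsummable steps, the largest-residual rule computes a variational compromise between two functions in any Hilbert space, and it converges for any number of functions on a line. With three functions in the plane, every run may fail to converge. In sufficiently high dimension, three functions realize any smooth flow without rest points on a closed connected manifold, even when their proximal mappings have arbitrarily small Lipschitz constants. The difference between projections and proximal mappings noted in [1] thus becomes decisive once the system is inconsistent. We do not know the least dimension in which a given flow can be realized.

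## References

[1] A. G. Gebrie and R. Wangkeeree, *Strong convergence of an inertial extrapolation method for a split system of minimization problems*, Demonstr. Math. **53** (2020), DOI: 10.1515/dema-2020-0025.

[2] A. Moudafi and B. S. Thakur, *Solving proximal split feasibility problems without prior knowledge of operator norms*, Optim. Lett. **8** (2014), 2099–2110.

[3] Y. Censor, P. P. B. Eggermont, and D. Gordon, *Strong underrelaxation in Kaczmarz's method for inconsistent systems*, Numer. Math. **41** (1983), 83–92.

[4] Y. Censor and M. Zaknoon, *Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review*, arXiv:1802.07529.

[5] D. P. Bertsekas, *Incremental gradient, subgradient, and proximal methods for convex optimization: a survey*, arXiv:1507.01030.

[6] M. Bădoiu and K. L. Clarkson, *Smaller core-sets for balls*, Proc. 14th ACM-SIAM Symposium on Discrete Algorithms, 2003, 801–802.

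[7] J.-B. Baillon, P. L. Combettes, and R. Cominetti, *There is no variational characterization of the cycles in the method of periodic projections*, J. Funct. Anal. **262** (2012), 400–408.

[8] R. Cominetti, V. Roshchina, and A. Williamson, *A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections*, Optimization **68** (2019), 3–12.

[9] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program. **195** (2022), 553–603.

[10] Y. Censor, A. Nisenbaum, and S. Reich, *Remotest operator control string-averaging methods in feasibility-seeking*, arXiv:2611.30201.

[11] T. Tao, *On the universality of potential well dynamics*, Dyn. Partial Differ. Equ. **14** (2017), 219–238.

[12] V. I. Utkin, *Sliding Modes in Control and Optimization*, Springer, Berlin, 1992.

[13] F. Takens, *Detecting strange attractors in turbulence*, Lecture Notes in Math., vol. 898, Springer, Berlin, 1981, 366–381.

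[14] P. Poláčik, *Complicated dynamics in scalar semilinear parabolic equations in higher space dimension*, J. Differential Equations **89** (1991), 244–271.

[15] M. Benaïm and M. W. Hirsch, *Asymptotic pseudotrajectories and chain recurrent flows, with applications*, J. Dynam. Differential Equations **8** (1996), 141–176.

[16] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[17] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. **66** (2002), 240–256.
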